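\documentclass{article}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{The Critical Leaf Size of Greedy Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ i.i.d.\ points in $[0,1]^d$, the discrepancy estimator of Yang, Su and Wong cuts each cell at its largest marginal gap until the points in the cell look uniform. Whether it converges to the density was left open. We show that for positive $\alpha$-H\"older densities the answer is decided by a critical leaf size $N^\gamma$, with $\gamma=(2\alpha/(2\alpha+1))^{d-1}$. Polynomially below this size the estimator converges at every point and in total variation. At or above it the estimator can fail, and with the published tuning it fails on an analytic product density in every dimension $d\ge3$. The same exponent governs least squares and likelihood splitting over the same candidate cuts. No stopping rule removes the obstruction: even the best pruning of the tree needs $\varepsilon^{-2(3/2)^{d-1}+o(1)}$ samples for accuracy $\varepsilon$, which is doubly exponential in $d$. Replacing marginal gaps by conditional gaps gives a greedy tree that is adaptively minimax in the uniform norm.
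\end{abstract}

\section{Introduction}
A histogram on an adaptive binary partition is a convenient summary of a large multivariate sample. Partitions chosen by global optimization have strong guarantees \cite{Donoho,LLW}, but they are expensive, so in practice the tree is grown greedily from the one-dimensional marginals of each cell. Yang, Su and Wong \cite{YSW} (see also \cite{LYW}) cut at the largest marginal gap and stop when the star discrepancy of the cell is small. They stated that their estimate integrates functions of bounded variation at the Monte Carlo rate. They could not show that the cells shrink, as the classical consistency theory requires \cite{LN}, and they left open both pointwise convergence and convergence on general Borel sets. The later analysis in \cite{Lei} has the number of leaves as an extra factor in the integration bound, and does not settle these questions.

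Convergence rates for greedy trees are usually proved by assuming that every cell has a cut which captures a fixed share of its signal. This is sufficient impurity decrease in regression \cite{Chi,XCT} and greedy identifiability in density estimation \cite{SYF}. It is well known that marginals can miss the signal. Biau, Devroye and Lugosi \cite{BDL} use stripes and a checkerboard to defeat greedy classification trees. Tan, Klusowski and Balasubramanian \cite{TKB} prove that $\exp(\Omega(d))$ samples may be needed with $d$ binary features, and \cite{CKT} gives pointwise failures caused by unbalanced cuts.

In this paper we drop the assumption and determine what the tree does. If it is grown deep enough, sampling noise eventually cuts every direction. The wait, however, can be very long. Suppose that no direction shows any signal before its first cut. Noise opens one direction in a cell with $n$ points. That direction then attracts all the cuts, until its width $w$ is so small that its signal $w^\alpha$ meets the noise $(nw)^{-1/2}$. Only $nw=n^{2\alpha/(2\alpha+1)}$ points remain when the next direction is opened, and this happens $d-1$ times. We prove that this cascade occurs, and that no density can delay the tree by a further power of $N$.

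Our contributions are the following.
\begin{itemize}
\item We find the \emph{exact exponent} of the critical leaf size, without sample splitting or any assumption on the marginal signal. This answers the convergence questions of \cite{YSW}, and it disproves the integration bound of \cite{YSW,LYW}.
\item We prove a \emph{doubly exponential} curse of dimensionality for greedy marginal splitting, under every stopping or pruning rule. On the same density a regular histogram needs only $O(\varepsilon^{-(d+2)})$ samples.
\item We give a greedy rule that converges \emph{uniformly for every continuous density} and adapts, at the minimax rate, to unknown anisotropic smoothness and to irrelevant coordinates.
\end{itemize}

\section{Greedy Partitions and Discrepancy}
Let $\Omega=[0,1)^d$. Rectangles are axis-parallel and half-open, $|R|$ is the volume of $R$, and diameters refer to the maximum norm. The sample $X_1,\dots,X_N$ is i.i.d.\ with law $P$ and density $p$. If $R$ holds $n(R)$ sample points, put
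\[
p_R=P(R)/|R|,\qquad \hat p_R=n(R)/(N|R|).
\]
We call $N|R|$ the \emph{size} of $R$. For $0<\alpha\le1$, the class $\cH(\alpha,M)$ consists of the densities with $1/M\le p\le M$ and $|p(x)-p(y)|\le M\|x-y\|_\infty^\alpha$. Let $\cH(\alpha)=\bigcup_M\cH(\alpha,M)$.

Fix an integer $m\ge2$. Divide the $j$th side of $R$ into $m$ equal bins, and let $R_{jk}$ be the part of $R$ over the first $k$ bins, $1\le k<m$. The cut $(j,k)$ splits $R$ into $R_{jk}$ and $R\setminus R_{jk}$. Its \emph{gap} and population gap are
\[
G_{jk}(R)=n(R_{jk})-\tfrac km\,n(R),\qquad
\mu_{jk}(R)=N\big(P(R_{jk})-\tfrac km\,P(R)\big).
\]
An \emph{admissible tree} starts from $\Omega$ and applies one such cut to every cell, without end. Its cells are \emph{admissible rectangles}.

\begin{defn}
A \emph{greedy rule} chooses the cut of $R$ as a function of $N$, $R$, $n(R)$ and the gaps of $R$, so that the chosen gap is at least $B^{-1}\max_{j,k}|G_{jk}(R)|$ in absolute value. Here $B\ge1$ is a constant. The resulting admissible tree is $T_N$.
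\end{defn}

With ties broken in a fixed order, the rule of \cite{YSW} is the case $B=1$. Over the same candidate cuts, the least squares rule of density estimation trees \cite{RG} maximizes $G_{jk}^2/(u(1-u))$, where $u=k/m$. The log-likelihood gain of a cut lies between $2G_{jk}^2/n(R)$ and $G_{jk}^2/(n(R)u(1-u))$. Both criteria therefore give greedy rules, with $B=\sqrt m$.

A \emph{pruning} of $T_N$ is a finite partition of $\Omega$ into cells of $T_N$, called leaves. Its histogram $\hat p$ equals $\hat p_R$ on each leaf $R$.

\begin{defn}
The \emph{discrepancy} of $R$ is
\[
\Delta(R)=\sup_U\Big|n(U)-\frac{|U|}{|R|}\,n(R)\Big|,
\]
where $U\subset R$ runs over the rectangles with the same lower corner as $R$. For $t\ge1$, the estimator $\hat p_t$ is the histogram obtained by stopping each branch of $T_N$ at its first cell with $\Delta(R)\le t$.
\end{defn}

Thus $\Delta(R)$ is $n(R)$ times the star discrepancy of the rescaled points. Since $\Delta(R)\le n(R)$, the algorithm terminates almost surely. The published tuning \cite[Algorithm 1]{LYW} is $t=\theta\sqrt N$ with $\theta>0$ fixed.

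For $0<v\le1$, \emph{level $v$} of an admissible tree consists of the first cell of volume at most $v$ on each branch. These cells partition $\Omega$ and have volumes in $(v/m,v]$. A cut multiplies the volume by at most $1-1/m<e^{-1/m}$. Hence every cell $R$ belongs to a level $v_i=e^{-i/m}$, $i\ge0$, with $|R|\le v_i<e|R|$.

Throughout, $d$, $m$ and the greedy rule are fixed, and $Z$ is a uniform point of $\Omega$, independent of everything else. The positive constants $c,C$ may change from line to line. They never depend on $N$, $t$ or $x$, and in upper bounds they depend on $p$ only through $\alpha$ and $M$.

\section{Theoretical Results}
Put
\[
\gamma(\alpha,d)=\Big(\frac{2\alpha}{2\alpha+1}\Big)^{d-1}.
\]
The lower bounds rest on three lemmas. All proofs are in Appendix A. The first lemma says that no tree, however it is selected, can place much of one level on rare cells.

\begin{lem}\label{select}
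Let $v,\delta\in(0,1]$, $\kappa=1/(2m\log(2dm))$ and $q=1+\lfloor\delta^\kappa/v\rfloor$. Mark at random the admissible rectangles with volume in $(v/m,v]$, so that any $q$ disjoint ones are all marked with probability at most $\delta^q$. Then, outside an event of probability at most $(C_0\sqrt\delta)^q$, the marked cells at level $v$ have total volume at most $\delta^\kappa$ in every admissible tree. Here $C_0=C_0(d,m)$. In particular, in any random admissible tree, the level $v$ cell containing $Z$ is marked with probability at most $(1+C_0)\delta^\kappa$.
\end{lem}

Next we need factors that show no signal before their first cut and a strong signal afterwards. For a density $h$ on $[0,1]^s$ and a rectangle $I$, write
\[
\Gamma(I)=\frac1{|I|}\max_{j,k}\Big|\int_{I_{jk}}h-\frac km\int_Ih\Big|.
\]

\begin{defn}
A positive continuous density $h$ on $[0,1]^s$, constant on no nonempty open set, is an \emph{$a$-trap} if $\Gamma([0,1)^s)=0$ and the following holds. For every $\epsilon>0$ there are $\lambda,w_0\in(0,1)$ such that, for every admissible tree on $[0,1)^s$ and every $w>0$, the cells $I$ with $w\le|I|\le w_0$ and $\Gamma(I)<\lambda w^a$ cover a volume of at most $\epsilon$.
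\end{defn}

\begin{lem}\label{traps}
\textup{(i)} A positive nonconstant analytic density on $[0,1]$ that gives mass $1/m$ to each of the $m$ bins is a $1$-trap. An example is $1+\frac12\sin(2\pi mx)$.

\textup{(ii)} The density $1+\frac12(2x-1)(2y-1)$ on $[0,1]^2$ is a $\frac12$-trap, for every $m$.

\textup{(iii)} For $0<\alpha<1$ there is an $\alpha$-H\"older $\alpha$-trap on $[0,1]$.
\end{lem}

Let $h$ be an $a$-trap on $[0,1]^s$, and let $x^{(1)},\dots,x^{(r)}$ be $r\ge1$ disjoint blocks of $s$ coordinates of $x\in\Omega$. We call
\begin{equation}\label{hard}
p(x)=\prod_{i=1}^rh(x^{(i)}),\qquad \gamma=\Big(\frac{2a}{2a+1}\Big)^{r-1}
\end{equation}
a \emph{hard pair}. By (i) and (iii), for each $\alpha\in(0,1]$ there is a hard pair with $p\in\cH(\alpha)$ and $\gamma=\gamma(\alpha,d)$.

\begin{lem}\label{cascade}
Let $(p,\gamma)$ be a hard pair and $\epsilon,b>0$. There is $c>0$ such that for every $N$, with probability at least $1-\epsilon$, every cell $R$ of $T_N$ that contains $Z$ and has size at least $bN^\gamma$ satisfies
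\[
\operatorname{diam}R\ge c,\qquad \inf_{y\in\mathbb R}\frac1{|R|}\int_R|p-y|\ge c .
\]
\end{lem}

In the other direction, slightly smaller cells are short in every direction, whatever the density.

\begin{thm}\label{shrink}
Let $0<\eta<\gamma(\alpha,d)$, $p\in\cH(\alpha,M)$ and $x\in\Omega$. With probability at least $1-CN^{-c}$, every cell of $T_N$ that contains $x$ and has size at most $N^{\gamma(\alpha,d)-\eta}$ has diameter at most $N^{-c}$.
\end{thm}

Together these give the main theorem.

\begin{thm}\label{main}
\textup{(a)} Let $0<\eta<\gamma(\alpha,d)$ and $(\log N)^2\le t\le N^{\gamma(\alpha,d)-\eta}$. For all $p\in\cH(\alpha,M)$ and $x\in\Omega$, with $\epsilon_N=N^{-c}+\sqrt{(\log N)/t}$,
\[
\Pr\big(|\hat p_t(x)-p(x)|>C\epsilon_N\big)\le CN^{-c},\qquad \E\|\hat p_t-p\|_1\le C\epsilon_N .
\]
\textup{(b)} Let $(p,\gamma)$ be a hard pair, for instance one with $p\in\cH(\alpha)$ and $\gamma=\gamma(\alpha,d)$, and let $b>0$. For all large $N$ and all $t\ge bN^\gamma$,
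\[
\E\|\hat p_t-p\|_1\ge c,\qquad \E\int p\,(p-\hat p_t)\ge c,\qquad \E\sup_U\Big|\int_U(\hat p_t-p)\Big|\ge c,
\]
where $U$ runs over rectangles. The same holds for every stopping rule that never splits a cell with at most $bN^\gamma$ points.
\end{thm}

\begin{cor}\label{published}
With $t=\theta\sqrt N$, the estimator is consistent in total variation for every $p\in\cH(\alpha)$ if and only if $d=1$, or $d=2$ and $\alpha>1/2$. The same criterion holds for convergence in probability at every point, or at almost every point.
\end{cor}

\begin{rem}
Theorem 3 of \cite{YSW} asserts that
\[
\Big|\int f\hat p-\frac1N\sum_if(X_i)\Big|\le\frac{\theta}{\sqrt N}V_{HK}(f),
\]
and its corollary asserts the rate $N^{-1/2}$ on rectangles. For $t=\theta\sqrt N$ and $d\ge3$, Theorem \ref{main}(b) shows that neither error need tend to zero, even with $f=p$ analytic. The hypothesis of that theorem is literally the stricter condition $\Delta(R)/n\le\theta'\sqrt{N/n}\,D^*_{n,d}$. Here $n=n(R)$, $\theta'$ is a constant, and $D^*_{n,d}\ge1/(2n)$ is the least star discrepancy of $n$ points. This rule splits only cells with at least $cN^{1/3}$ points, so it fails too when $d\ge4$, because $(2/3)^3<1/3$.

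The faulty step is the additivity of $V_{HK}$ over a split. Additivity holds for the Vitali variation \cite{Owen}, but $f(x)=x_1$ has Hardy--Krause variation $1$ on the unit square and also on each of its upper and lower halves.
\end{rem}

One may hope that a better stopping rule would help. The next theorem allows every pruning, even one chosen with knowledge of $p$.

\begin{thm}\label{curse}
Let $(p,\gamma)$ be a hard pair with $p$ analytic and $\gamma<1$.

\textup{(a)} For all large $N$, the histograms of the prunings of $T_N$ satisfy
\[
\E\inf_{\text{prunings}}\|\hat p-p\|_1\ge N^{-\gamma/2}(\log N)^{-C}.
\]
\textup{(b)} For every $b>0$ there is $c>0$ such that $\E\inf_g\|g-p\|_1\ge c$, where $g$ runs over all functions constant on the leaves of a pruning with at most $bN^{1-\gamma}$ leaves.
\end{thm}

\begin{rem}
For $p=\prod_{j=1}^d(1+\frac12\sin(2\pi mx_j))$ and $d\ge2$, we have $\gamma=(2/3)^{d-1}$. By (a), accuracy $\varepsilon$ requires $N\ge\varepsilon^{-2(3/2)^{d-1}+o(1)}$ as $\varepsilon\to0$. By (b), any consistent choice of leaves and heights uses more than $N^{1-(2/3)^{d-1}}$ leaves, so it hardly compresses the sample.
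\end{rem}

\section{Computational Aspects}
By Theorem \ref{curse}, it is the choice of cuts that must change. We let the gap in direction $j$ be computed conditionally on the other coordinates.

Let $\cD$ be the family of dyadic rectangles of volume at least $1/N$, and set
\[
\Lambda=\log(2^{d+1}N^4),\qquad \sigma(U)=\sqrt{\Lambda/(N|U|)}.
\]
For $U\subset R$ in $\cD$, let $U^j$ be $U$ with its $j$th side replaced by that of $R$. The \emph{conditional gap} of $R$ in direction $j$ is
\[
g_j(R)=\max_{U\in\cD,\ U\subset R}\Big\{\big|\sqrt{\hat p_U}-\sqrt{\hat p_{U^j}}\big|-3\sigma(U)\Big\}.
\]
Let $\tilde p$ be the histogram on the partition returned by \textsc{grow}$(\Omega)$ in Algorithm \ref{algo}. There is no tuning parameter, pruning step or constraint on shapes.

\begin{algorithm}[ht]
\caption{Partition by conditional gaps}\label{algo}
\begin{algorithmic}[1]
\Procedure{grow}{$R$}
\If{$\max_jg_j(R)\le0$} \Return $\{R\}$
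\EndIf
\State Bisect $R$ into $R^-,R^+$ in a direction that maximizes $g_j(R)$
\State \Return $\textsc{grow}(R^-)\cup\textsc{grow}(R^+)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{grid} is a product of $d$ partitions of $[0,1)$ into dyadic intervals, not necessarily of equal length, whose cells all lie in $\cD$. We write $\operatorname{osc}_F$ for the supremum minus the infimum over $F$.

\begin{thm}\label{repair}
For every density $p$, with probability at least $1-N^{-2}$, the following holds for all grids at once. If the grid divides $d_0$ of the coordinates, and every grid cell $F$ satisfies $\operatorname{osc}_F\sqrt p\le\delta$ and $\sigma(F)\le\delta$, then
\[
\big\|\sqrt{\tilde p}-\sqrt p\big\|_\infty\le(16d_0+8)\,\delta,
\]
and $\tilde p$ has at most $(8d_0+4)^2\delta^2N/\Lambda$ leaves.
\end{thm}

\begin{cor}\label{adapt}
For every continuous density on $[0,1]^d$, $\|\tilde p-p\|_\infty\to0$ almost surely. Suppose further that $|\sqrt{p(x)}-\sqrt{p(y)}|\le M\sum_{j\in\mathcal S}|x_j-y_j|^{\alpha_j}$, with $\mathcal S\ne\emptyset$ and $\alpha_j\in(0,1]$. Put $1/\bar\alpha=\sum_{j\in\mathcal S}1/\alpha_j$. Then almost surely
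\[
\|\tilde p-p\|_\infty=O\big((\log N/N)^{\bar\alpha/(2\bar\alpha+1)}\big),
\]
and the number of leaves is $O((N/\log N)^{1/(2\bar\alpha+1)})$.
\end{cor}

This is the minimax rate in the uniform norm; see \cite{Lepski}, where it is attained adaptively with kernels. Comparing estimates after subtracting a confidence radius is Lepski's idea, and the conditional gap resembles the influence criterion for Boolean trees \cite{BLT}. In regression, the isotropic rate is obtained in \cite{BPS} by forcing the cells to have regular shapes.

If $R$ is split, the maximizing $U$ differs from $U^j$. So $|U|\le|R|/2$, both children lie in $\cD$, and there are at most $1+\log_2N$ generations. The members of $\cD$ have $W=\binom{\lfloor\log_2N\rfloor+d}{d}\le2^dN$ shapes, and a cell $R$ contains at most $WN|R|$ members. Once their counts are tabulated, each generation takes $O(dWN)$ look-ups. For fixed $d$ the total time is $O(N\log^{d+1}N)$.

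\section{Examples and Comparisons}
\textbf{1)} Let $m=2$, so that cuts are at midpoints. An isotropic Gaussian centered in the cube and truncated to it is a product of traps of type (i). With $t=\theta\sqrt N$, it is estimated inconsistently in every dimension $d\ge3$.

\noindent\textbf{2)} A larger fixed $m$ is no cure. The polynomial copula density
\[
\prod_{i\le d/2}\Big(1+\tfrac12(2x_{2i-1}-1)(2x_{2i}-1)\Big)
\]
forms a hard pair with $\gamma=2^{1-\lfloor d/2\rfloor}$ for all $m$ at once. It defeats the published tuning for $d\ge4$, and its sample complexity is again doubly exponential in $d$.

\noindent\textbf{3)} The table gives the exponent of $1/\varepsilon$ in the sample size for $L^1$ error $\varepsilon$, on a product of $d$ traps of type (i). The entries come from Theorem \ref{curse} and Corollary \ref{adapt}, with logarithms ignored.
\begin{center}
\begin{tabular}{lccccc}
\toprule
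$d$&2&3&4&6&10\\
\midrule
Marginal gaps, best pruning: at least&3&4.5&6.75&15.1&76.8\\
Conditional gaps: at most&4&5&6&8&12\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
We have located the leaf size at which greedy marginal splitting becomes consistent, shown that reaching it costs a doubly exponential number of samples, and removed this cost by conditioning the gaps. Several questions remain. 1) Theorem \ref{main} is sharp in the exponent, but it does not cover thresholds $t=N^{\gamma-o(1)}$ that are $o(N^\gamma)$. 2) The exponent $c$ in its part (a) is not shown to match the lower bound of Theorem \ref{curse}. 3) Our proofs keep $m$ fixed and do not treat unrestricted cut points. 4) The hard densities have gaps that vanish exactly, and it would be useful to know how the cascade weakens when they are only small.

\appendix
\section{Proofs}
We use the inequalities of Bernstein and Chernoff, and the Berry--Esseen theorem in the following form. A sum of independent Bernoulli variables with variance $V$ has a distribution function within $C/\sqrt V$ of the normal one with the same mean and variance. In particular its atoms have mass at most $C/\sqrt V$.

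If $p\le M$, then with probability at least $1-1/N$ every rectangle $U$ satisfies
\begin{equation}\label{counts}
|n(U)-NP(U)|\le C\big(\sqrt{N|U|\log N}+\log N\big).
\end{equation}
To see this, apply Bernstein's inequality to the at most $(N+1)^{2d}$ rectangles with corners in $N^{-1}\mathbb Z^d$. Any $U$ lies between two of them whose volumes differ by at most $2d/N$.

For a hard pair, $M$ denotes a constant with $1/M\le p\le M$.

\subsection{Proof of Lemma \ref{select}}
If the marked cells at level $v$ have volume above $\delta^\kappa$, there are at least $q$ of them. We count the sets of $q$ cells that can occur together at level $v$.

Put $u=\max(v,1/q)$, so that $u/v\le\delta^{-\kappa}$. Level $u$ has at most $mq$ cells, so the tree down to that level has fewer than $2mq$ nodes. Listing them in preorder, each with its cut or a leaf symbol, shows that there are at most $(dm)^{2mq}$ such trees. There are at most $2^{(m+1)q}$ ways to say how many of the $q$ cells lie in each level $u$ cell. Each of the $q$ cells is then determined by a sequence of $\lceil m\log(u/v)\rceil$ choices of a cut and a child. The number of such sequences is at most
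\[
(2dm)^{1+m\kappa\log(1/\delta)}=2dm\,\delta^{-1/2}.
\]
So there are at most $(C_0\delta^{-1/2})^q$ sets, and a union bound proves the first claim. The second follows from $\min\{1,(C_0\sqrt\delta)^q\}\le C_0\sqrt\delta\le C_0\delta^\kappa$. \qed

\subsection{Proof of Lemma \ref{traps}}
In (i) and (ii) only the covering condition needs proof. Note that if a function of one variable has derivative at least $y>0$ throughout an interval $I$, or at most $-y$ throughout, then the cut $k=1$ gives $\Gamma(I)\ge y|I|/(4m)$.

(i) Let $E$ be the $\rho$-neighborhood of the finitely many zeros of $h'$ in $[0,1]$, with $\rho\in(0,1)$ so small that $|E|\le\epsilon$. An interval $I\not\subset E$ of length at most $w_0=\rho/2$ stays at distance at least $\rho/2$ from these zeros. Hence $\Gamma(I)\ge\lambda|I|$ for some $\lambda=\lambda(\rho)>0$, and all the exceptional cells lie in $E$.

(ii) If $I=I_1\times I_2$ has center $(x_0,y_0)$, averaging over one variable gives
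\[
\Gamma(I)\ge\frac1{4m}\max\big\{|I_1|\,|2y_0-1|,\ |I_2|\,|2x_0-1|\big\}.
\]
Let $E$ be the set where some coordinate is within $\rho$ of $1/2$, so $|E|\le4\rho$. Suppose $|I|\le\rho^2$ and $I\not\subset E$. The shorter side of $I$ has length at most $\rho$, so its midpoint is at least $\rho/2$ away from $1/2$. The longer side has length at least $|I|^{1/2}$. Hence $\Gamma(I)\ge\rho|I|^{1/2}/(4m)$, and it remains to take $\rho$ small.

(iii) Let $J=[a_J,a_J+2^{-l}]$ run over the intervals with $l\ge1$ and $a_J\in2^{-l-1}\mathbb Z$ that lie in one of the root bins $[k/m,(k+1)/m]$. Take independent $\xi_J$ uniform on $[-1,1]$, and put
\[
h(x)=1+c_h\sum_J\xi_J|J|^\alpha\sin\big(2\pi(x-a_J)/|J|\big)\mathbf 1_J(x).
\]
The terms with $|J|=2^{-l}$ sum to a function bounded by $C2^{-l\alpha}$, with Lipschitz constant $C2^{l(1-\alpha)}$. Thus $h$ is $\alpha$-H\"older, and $1/2\le h\le3/2$ if $c_h>0$ is small. Every root bin has mass $1/m$. Almost surely $h$ is constant on no interval with rational ends, since that would determine some $\xi_J$ from the others.

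Let $I$ lie in a root bin, and let $z$ be its first cut point. Choose $J$ with $|I|/(2m)<|J|\le|I|/m$ and with $z$ in its middle half. Then $J\subset I$. The term indexed by $J$ has total integral zero, and its integral up to $z$ is $\xi_J$ times a number at least $c|J|^{1+\alpha}$. Given the other coefficients, the event $\Gamma(I)<y|I|^\alpha$ therefore has probability at most $Cy$. Moreover, $\xi_J$ does not affect intervals disjoint from $I$.

At level $v_i$, mark the intervals that lie in a root bin and have $\Gamma(I)<c'\delta v_i^\alpha$. For small $c'$, the hypothesis of Lemma \ref{select} holds with $d=1$. When $C_0\sqrt\delta\le1/2$, its exceptional probabilities summed over $i$ are at most
\[
C_0\sqrt\delta\sum_{i\ge0}2^{-\lfloor\delta^\kappa e^{i/m}\rfloor}\le C\sqrt\delta\,\big(1+\log(1/\delta)\big).
\]
This is summable over $\delta=2^{-1},2^{-2},\dots$. By Borel--Cantelli we can fix $h$ and $y_0>0$ with the following property. For all $y\le y_0$, all $i$ and all trees, the level $v_i$ cells that lie in a root bin and have $\Gamma<yv_i^\alpha$ cover at most $Cy^\kappa$.

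Cells of length at most $w_0$ that lie in no root bin cover at most $2mw_0$. So for $\lambda\le y_0$, the exceptional cells in the definition of a trap cover at most
\[
2mw_0+C\sum_{i:\,v_i\ge w}\big(\lambda(w/v_i)^\alpha\big)^\kappa\le2mw_0+C\lambda^\kappa .
\]
This is at most $\epsilon$ for small $w_0$ and $\lambda$. \qed

\subsection{Proof of Lemma \ref{cascade}}
\emph{Noise.} Put $\nu(R)=\max_{j,k}|G_{jk}(R)-\mu_{jk}(R)|/(N|R|)$. We claim that for all $A,S\ge1$,
\begin{equation}\label{noise}
\Pr\big(\nu(R)>A/\sqrt S\text{ for some cell $R\ni Z$ of $T_N$ of size at least $S$}\big)\le Ce^{-cA}.
\end{equation}
Fix a level $v$ with $Nv\ge S$, and put $y=A\sqrt{Nv/S}\ge1$. Mark $R$ if $\nu(R)>A/\sqrt S$. A marked rectangle has a centered gap larger than $y\sqrt{Nv}/m$ in absolute value.

Take $q$ disjoint rectangles, and choose a cut and a sign in each, in one of at most $(2dm)^q$ ways. The sum of the signed centered gaps is $\sum_i(f(X_i)-\E f(X_i))$, with $|f|\le1$ and $\E f^2\le Mqv$. By Bernstein's inequality it exceeds $qy\sqrt{Nv}/m$ with probability at most $e^{-cqy}$. Lemma \ref{select}, with $\delta=\min(1,2dm\,e^{-cy})$, shows that the level $v$ cell of $Z$ is marked with probability at most $Ce^{-cy}$. As $v$ runs over the levels $v_i\ge S/N$, the numbers $y$ form a geometric sequence whose terms are at least $A$. Summing proves \eqref{noise}.

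\emph{Signal.} Let $\beta=2a/(2a+1)$ and $S_i=N^{\beta^i}$ for $0\le i<r$. Then
\[
S_0=N,\qquad S_{r-1}=N^\gamma,\qquad (S_i/S_{i-1})^a=S_i^{-1/2}.
\]
A \emph{face} of a cell is its projection on one of the $r$ blocks. Take $\lambda,w_0$ from the definition of a trap, with $\epsilon/(2r^2)$ in place of $\epsilon$. Call a face $I$ a \emph{gate} if $|I|>w_0$ and $\Gamma(I)=0$. Only finitely many admissible $I$ have $|I|>w_0$. After decreasing $\lambda$, those among them that are not gates have $\Gamma(I)\ge\lambda$.

Fix a block, and condition on the sample and on the coordinates of $Z$ outside the block. The faces of the cells that meet the resulting slice belong to one admissible tree on $[0,1)^s$, and $Z$ is uniform on the slice. Apply the trap property with $w=w_0S_i/S_{i-1}$, for each block and each $1\le i<r$. With probability at least $1-\epsilon/2$, every face $I$ of every cell containing $Z$ satisfies, for all these $i$,
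\begin{equation}\label{signal}
I\text{ is not a gate and }|I|\ge w_0S_i/S_{i-1}\quad\Longrightarrow\quad\Gamma(I)\ge\lambda w_0^aS_i^{-1/2}.
\end{equation}
Choose $A$ so that the bound in \eqref{noise} is at most $\epsilon/(2r)$. Put $h_0=(\min h)^{r-1}$, and choose $K\ge1$ with $(B+1)A/\sqrt K<h_0\lambda w_0^a$. With probability at least $1-\epsilon$, \eqref{signal} holds and the event in \eqref{noise} occurs for none of $S=KS_1,\dots,KS_{r-1}$. We work on this event.

\emph{The cascade.} Follow the branch of $Z$. Each block starts at a gate and meets finitely many gates. Suppose first that the last gate of every block is eventually cut. Let $R^0\supsetneq\dots\supsetneq R^{r-1}$ be the cells at which these $r$ cuts are made. We claim that
\begin{equation}\label{times}
N|R^i|\le K^iS_i .
\end{equation}
This is trivial for $i=0$. Suppose that it holds for $i-1$ and fails for $i$. Let $I$ be the face of $R^i$ in the block that was cut at $R^{i-1}$. It is not a gate, and
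\[
|I|\ge w_0|R^i|/|R^{i-1}|\ge w_0S_i/S_{i-1}.
\]
By \eqref{signal} and the product form \eqref{hard},
\[
\max_{j,k}\frac{|\mu_{jk}(R^i)|}{N|R^i|}\ge h_0\lambda w_0^aS_i^{-1/2}.
\]
On the other hand, the cut chosen at $R^i$ divides a gate, so its population gap is zero. By greediness, every gap of $R^i$ is at most $BN|R^i|\nu(R^i)$ in absolute value. Since $N|R^i|\ge KS_i$,
\[
\max_{j,k}\frac{|\mu_{jk}(R^i)|}{N|R^i|}\le(B+1)\nu(R^i)\le(B+1)A(KS_i)^{-1/2}.
\]
This contradicts the choice of $K$ and proves \eqref{times}.

Let $R\ni Z$ be a cell of size at least $bN^\gamma$. Its face in the block cut at $R^{r-1}$ has volume at least
\[
w_0\min(1,|R|/|R^{r-1}|)\ge w_0\min(1,bK^{1-r})=:w_1 .
\]
If instead some gate is never cut, then $R$ has a face of volume above $w_0\ge w_1$. In both cases $\operatorname{diam}R\ge w_1$.

Since $h$ is continuous and constant on no open set, compactness gives $\inf_y|I|^{-1}\int_I|h-y|\ge c$ for all rectangles with $|I|\ge w_1$. Integrating first over the large face gives $|R|^{-1}\int_R|p-y|\ge h_0c$ for every $y$. \qed

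\subsection{Proof of Theorem \ref{shrink}}
We may assume that $N$ is large. Write $\gamma=\gamma(\alpha,d)$, $S=N^{\gamma-\eta}$ and $\rho=\eta/\log m$. Let $R_0\supset R_1\supset\cdots$ be the cells containing $x$, and let $R_L$ be the first of size at most $S$. Then $L\le1+m\log N$.

Fix a direction $j$. Let $Y_\ell$ be the indicator that $\ell<L$ and $R_\ell$ is cut in direction $j$, and put $Y=\sum_\ell Y_\ell$. The $j$th side of $R_L$ is at most $e^{-Y/m}$. So it suffices to show that $Y\ge c\log N$ with probability at least $1-CN^{-c}$.

\emph{Step 1: many cuts are made without signal.} Let $\ell<L$. Call the cut of $R_\ell$ \emph{thin} if its direction is not $j$ and the side it divides has length $w$ with $w^{2\alpha}N|R_\ell|\le1$. Let $K$ be the number of thin cuts.

For each direction other than $j$, record the side length just before its last non-thin cut among $R_0,\dots,R_{L-1}$, or record $1$ if there is no such cut. List these numbers as $u_1,\dots,u_{d-1}$ in the time order of those cuts, with the directions that have none placed first. Put $V_0=N$ and $V_i=Nu_1\cdots u_i$.

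The cell at which $u_i$ is recorded has size at most $V_i$, so $u_i^{2\alpha}V_i\ge1$. This also holds if there is no such cell, as then $u_i=1$ and $V_i=N$. Substituting $u_i=V_i/V_{i-1}$ gives
\[
V_i\ge V_{i-1}^{2\alpha/(2\alpha+1)},\qquad\text{hence}\qquad V_{d-1}\ge N^\gamma .
\]
Each cut shortens a side by a factor of at most $m$. Therefore
\[
S\ge N|R_L|\ge V_{d-1}\,m^{-(d-1)-K-Y},
\]
and so
\begin{equation}\label{thin}
K+Y\ge\rho\log N-d .
\end{equation}

\emph{Step 2: at most thin cuts, all gaps are small.} Put $\zeta(R)=\nu(R)\sqrt{N|R|}$, with $\nu$ as in the previous proof. We claim that, with probability at least $1-1/N$,
\begin{equation}\label{sum}
\sum_{\ell<L}\zeta(R_\ell)\le C_1\log N .
\end{equation}
Fix a possible sequence $R_0,\dots,R_L$, and for each $\ell<L$ a cut $(j_\ell,k_\ell)$ and a sign. There are at most $N^C$ such choices. The signed sum of the normalized centered gaps is $\sum_i(f(X_i)-\E f(X_i))$, where
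\[
f=\sum_{\ell<L}\pm\frac{\mathbf 1_{(R_\ell)_{j_\ell k_\ell}}-(k_\ell/m)\mathbf 1_{R_\ell}}{\sqrt{N|R_\ell|}} .
\]
The volumes decrease geometrically. So $|f|\le C(N|R_\ell|)^{-1/2}$ at any point for which $R_\ell$ is the last of $R_0,\dots,R_{L-1}$ to contain it. Thus $|f|\le C$ and $N\E f^2\le C\log N$. For $C_1\ge1$, Bernstein's inequality bounds the probability that the sum exceeds $C_1\log N$ by $N^{-cC_1}$. A union bound with $C_1$ large proves \eqref{sum}.

The population gap of a thin cut of $R$ is at most $MN|R|w^\alpha\le M\sqrt{N|R|}$ in absolute value. By greediness, all gaps of $R$ are then at most $B(M+\zeta(R))\sqrt{N|R|}$ in absolute value. Put $A=B(M+4C_1/\rho)$, and let $Q_\ell$ be the indicator of the event that
\begin{itemize}
\item $1\le\ell<L$ and $R_{\ell-1}$ was not cut in direction $j$, and
\item $|G_{ik}(R_\ell)|\le A\sqrt{N|R_\ell|}$ for all $i\ne j$ and all $k$.
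\end{itemize}
Under \eqref{sum}, at most $(\rho/4)\log N$ indices $\ell<L$ have $\zeta(R_\ell)>4C_1/\rho$. Hence $\sum Q_\ell\ge K-(\rho/4)\log N-Y-1$, and \eqref{thin} gives
\begin{equation}\label{quiet}
\sum_\ell Q_\ell+2Y\ge\frac\rho2\log N .
\end{equation}

\emph{Step 3: each such cell gives direction $j$ a fresh chance.} Let $\mathcal F_\ell$ be generated by $R_0,\dots,R_\ell$ and $Q_0,\dots,Q_\ell$. Take an atom $D$ of $\mathcal F_\ell$ on which $Q_\ell=1$. It specifies fixed rectangles $R_0,\dots,R_\ell$. Write $R=R_\ell$ and $R'=R_{\ell-1}$; these two have the same $j$th side.

List the sample points in $R'$ by index and pair consecutive ones, leaving out at most one. Consider exchanging the $j$th coordinates within a pair. This is the classical move that preserves the margins of a contingency table \cite{DS}. Both points stay in $R'$, so the pairing is unchanged, and so are the counts and all the gaps of $R_0,\dots,R_{\ell-1}$. Membership in $R$ is unchanged, and so are the gaps of $R$ in directions other than $j$. These quantities determine whether $D$ occurs.

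Let $\mathcal G$ be the $\sigma$-field that reveals the sample up to these exchanges. We have just seen that $D\in\mathcal G$. Given $\mathcal G$, the pairs choose between their two arrangements independently. The odds are ratios of products of two values of $p$, so they lie in $[M^{-4},M^4]$.

Call a pair \emph{active} if exactly one of its points is in $R$, and exactly one of its two $j$th coordinates is in the first bin of the $j$th side. Activity is $\mathcal G$-measurable. Given the indices of the points in $R'$, the pairs are independent, and each is active with probability at least $(mM)^{-4}$. Also $\E n(R')\ge N|R|/M$ and $N|R|>S$. By Chernoff's inequality there are at least $cN|R|$ active pairs, except with probability $Ce^{-cS}$.

Given $\mathcal G$, the gap $G_{j1}(R)$ is a constant plus a sum of independent Bernoulli variables, one for each active pair. When there are at least $cN|R|$ of them, the variance is at least $c'N|R|$. A normal variable with such a variance and any mean exceeds $BA\sqrt{N|R|}$ in absolute value with probability at least $\Phi(-BA/\sqrt{c'})$, where $\Phi$ is the standard normal distribution function. By Berry--Esseen, for some $c_0\in(0,1)$ and large $N$,
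\[
\Pr\big(|G_{j1}(R)|>BA\sqrt{N|R|}\ \big|\ \mathcal G\big)\ge2c_0 .
\]
On $D$, a gap this large forces the greedy rule to cut in direction $j$. Therefore
\[
\Pr(D\cap\{Y_\ell=1\})\ge2c_0\big(\Pr(D)-Ce^{-cS}\big).
\]
There are at most $N^C$ atoms over all $\ell\le1+m\log N$. Those with $\Pr(D)<2Ce^{-cS}$ have total probability at most $1/N$. Outside them,
\begin{equation}\label{chance}
y_\ell:=\E[Y_\ell\mid\mathcal F_\ell]\ge c_0Q_\ell\qquad\text{for all }\ell .
\end{equation}

\emph{Step 4: conclusion.} The variable $Y_\ell$ is $\mathcal F_{\ell+1}$-measurable, and $\E[e^{-Y_\ell}\mid\mathcal F_\ell]\le e^{-y_\ell/2}$. Hence $\E\exp(\frac12\sum y_\ell-Y)\le1$. By Markov's inequality, with probability at least $1-N^{-c_0\rho/8}$,
\[
Y\ge\frac12\sum_\ell y_\ell-\frac{c_0\rho}8\log N .
\]
Together with \eqref{quiet} and \eqref{chance}, this gives $(1+c_0)Y\ge(c_0\rho/8)\log N$. A union bound over $j$ finishes the proof. \qed

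\subsection{Proof of Theorem \ref{main} and Corollary \ref{published}}
Let $N$ be large and assume \eqref{counts}. In both parts $t\ge(\log N)^2$. A cell that is split has more than $t$ points, so its size is at least $t/(4M)$. Hence every leaf $R$ satisfies
\begin{equation}\label{leaf}
N|R|\ge c\min(t,N),\qquad |\hat p_R-p_R|\le C\sqrt{\frac{\log N}{\min(t,N)}} .
\end{equation}

(a) Put $S=N^{\gamma(\alpha,d)-\eta/2}\ge N^{\eta/2}$, and let $R$ be the leaf containing $x$. If $N|R|\le S$, then $|p_R-p(x)|\le CN^{-c}$ outside the exceptional event of Theorem \ref{shrink}, and \eqref{leaf} applies.

If $N|R|>S$, divide each side of $R$ into $J=\lceil N^{\eta/(4d)}\rceil$ equal parts, and let $U$ be the resulting piece that contains $x$. Its indicator is a signed sum of $2^d$ indicators of rectangles with the same lower corner as $R$. Since $\Delta(R)\le t$,
\[
|\hat p_U-\hat p_R|\le\frac{2^dt}{N|U|}\le\frac{2^dJ^dt}{S}\le CN^{-\eta/4}.
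\]
The size of $U$ is at least $cN^{\eta/4}$, so $|\hat p_U-p_U|\le CN^{-c}$ by \eqref{counts}. Finally, $|p_U-p(x)|\le MJ^{-\alpha}$. This proves the pointwise bound. The $L^1$ bound follows from
\begin{equation}\label{scheffe}
\|\hat p_t-p\|_1=2\int(p-\hat p_t)_+,\qquad 0\le(p-\hat p_t)_+\le M .
\end{equation}

(b) We use only that no cell with at most $bN^\gamma$ points is split. Let $\bar p$ equal $p_R$ on each leaf $R$. By \eqref{leaf} and Lemma \ref{cascade}, with probability at least $1/2$ the leaf containing $Z$ has $\inf_y|R|^{-1}\int_R|p-y|\ge c$. So both $\E\|\hat p_t-p\|_1$ and $\E\|\bar p-p\|_1$ are bounded below.

Next, $\int p(p-\bar p)=\|p-\bar p\|_2^2\ge\|p-\bar p\|_1^2$, while $\E\|\bar p-\hat p_t\|_1\to0$ by \eqref{leaf}. Hence $\E\int p(p-\hat p_t)\ge c_1$ for some $c_1>0$. Choose a finite combination $g=\sum_ib_i\mathbf 1_{U_i}$ of rectangles with $\|g-p\|_\infty\le c_1/4$. Then
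\[
\frac{c_1}2\le\E\int g\,(p-\hat p_t)\le\Big(\sum_i|b_i|\Big)\,\E\sup_U\Big|\int_U(\hat p_t-p)\Big| ,
\]
which is the last claim.

For the corollary, part (a) applies when $\gamma(\alpha,d)>1/2$, and part (b) applies otherwise. This inequality holds exactly when $d=1$, or $d=2$ and $\alpha>1/2$. By \eqref{scheffe} and bounded convergence, convergence in probability at almost every point implies convergence in $L^1$, so it fails whenever (b) applies. \qed

\subsection{Proof of Theorem \ref{curse}}
(a) Put $\delta=(\log N)^{-2/\kappa}$ and $\tau=c\delta N^{-\gamma/2}$, with $c$ small. Given the sample, call a point $z$ \emph{missed} if every cell $R\ni z$ of $T_N$ satisfies
\[
\frac1{|R|}\int_R|\hat p_R-p|\ge\tau\qquad\text{or}\qquad|\hat p_R-p(z)|\ge\tau .
\]
For every cell $R$, the integral $\int_R|\hat p_R-p|$ is at least $\tau$ times the volume of the missed points in $R$. So it suffices to show that $Z$ is missed with probability at least $1/2$. We treat three ranges of sizes.

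\emph{Size at least $N^\gamma$.} By Lemma \ref{cascade}, with probability at least $3/4$ the first alternative holds for all such cells containing $Z$.

\emph{Size between $N^{\gamma/4}$ and $N^\gamma$.} These cells lie in $O(\log N)$ levels $v$ with $N^{\gamma/4}\le Nv\le eN^\gamma$. At such a level, mark $R$ if $|n(R)-NP(R)|\le c_2\delta\sqrt{Nv}$, where $c_2\le1$. The number $q$ in Lemma \ref{select} satisfies $qv\le\delta^\kappa+v=o(1)$, because $\gamma<1$.

Reveal the counts of $q$ disjoint rectangles one at a time. If those revealed so far are marked, they hold at most $q(M+1)Nv\le N/2$ points. The next count is then binomial, with at least $N/2$ trials and success probability in $[v/(mM),1/2]$. Its atoms are at most $C/\sqrt{Nv}$. So the next rectangle is marked with conditional probability at most $C(c_2\delta+N^{-\gamma/8})$, which is at most $\delta$ for small $c_2$ and large $N$.

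By Lemma \ref{select}, $Z$ lies in a marked cell at one of these levels with probability $O(\delta^\kappa\log N)=o(1)$. An unmarked cell has $|\hat p_R-p_R|\ge c_2\delta/\sqrt{Nv}\ge\tau$, which gives the first alternative.

\emph{Size below $N^{\gamma/4}$.} If $\hat p_R=0$ or $\hat p_R>2M$, the second alternative holds. Otherwise $1\le n(R)\le2MN^{\gamma/4}$ and $N|R|\ge1/(2M)$. Then $|R|$ is a product of $O(\log N)$ factors from $\{1/m,\dots,(m-1)/m\}$, so it has at most $(C\log N)^{m-1}$ possible values. Thus $\hat p_R$ belongs to a deterministic set of at most $CN^{\gamma/4}(\log N)^{m-1}$ numbers. The $\tau$-neighborhood of this set has length $o(1)$. Since $p$ is analytic and nonconstant, its gradient is nonzero almost everywhere, so the law of $p(Z)$ is absolutely continuous. Hence $p(Z)$ lies in that neighborhood with probability $o(1)$.

(b) In a pruning with at most $bN^{1-\gamma}$ leaves, the leaves of size below $N^\gamma/(4b)$ cover a volume of at most $1/4$. Apply Lemma \ref{cascade} with $\epsilon=1/4$ and with $1/(4b)$ in place of $b$. Let $E$ be the random set of points for which its conclusion holds, so $\E|E|\ge3/4$. Every $g$ under consideration has $\|g-p\|_1\ge c(|E|-1/4)$. Taking expectations finishes the proof. \qed

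\subsection{Proof of Theorem \ref{repair} and Corollary \ref{adapt}}
The Kullback--Leibler divergence between Bernoulli laws with parameters $u$ and $u'$ is at least $(\sqrt u-\sqrt{u'})^2$. By Chernoff's inequality,
\begin{equation}\label{root}
\big|\sqrt{\hat p_U}-\sqrt{p_U}\big|\le\sigma(U)
\end{equation}
fails for a given $U$ with probability at most $2e^{-\Lambda}$. As $\cD$ has at most $2^dN^2$ members, \eqref{root} holds for all of them with probability at least $1-N^{-2}$. Assume this, and fix a grid as in the theorem.

Suppose that the $j$th side of a cell $R$ lies in one grid interval. For $U\subset R$, couple uniform points of $U$ and $U^j$ so that they differ only in coordinate $j$. They lie in the same grid cell, so Minkowski's inequality gives $|\sqrt{p_U}-\sqrt{p_{U^j}}|\le\delta$. By \eqref{root}, $g_j(R)\le\delta$.

Consequently, if $R$ is a union of grid cells and $\max_jg_j(R)>\delta$, the bisected side contains at least two grid intervals. These are dyadic, so both children are again unions of grid cells. Fix a leaf, and let $R^*$ be the first cell on its branch with $\max_jg_j(R^*)\le\delta$. Then $R^*$ is a union of grid cells.

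Let $F\subset R^*$ be a grid cell. Enlarge $F$ to $R^*$ one side at a time, in at most $d_0$ steps. Every intermediate rectangle has $\sigma\le\delta$, so each step changes the square root of the empirical density by at most $4\delta$. Also $|\sqrt{p(x)}-\sqrt{\hat p_F}|\le2\delta$ for $x\in F$. Thus $|\sqrt{p(x)}-\sqrt{\hat p_{R^*}}|\le(4d_0+2)\delta$ throughout $R^*$, and
\[
\operatorname{osc}_{R^*}\sqrt p\le\omega:=(8d_0+4)\delta .
\]

The leaf $R$ satisfies $\sigma(R)\le\omega$. This is clear if $R=R^*$. Otherwise its parent lies in $R^*$ and was split. So some $U$ in the parent, with $|U|\le|R|$, has
\[
3\sigma(U)<\big|\sqrt{\hat p_U}-\sqrt{\hat p_{U^j}}\big|\le\omega+2\sigma(U),
\]
whence $\sigma(R)\le\sigma(U)<\omega$. It follows that $|R|\ge\Lambda/(N\omega^2)$, which bounds the number of leaves. It also follows that $|\sqrt{\hat p_R}-\sqrt{p(x)}|\le\sigma(R)+\omega\le2\omega$ for $x\in R$. This proves the theorem.

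By Borel--Cantelli, almost surely the theorem applies for all large $N$. For continuous $p$ and any $\delta>0$, a fixed fine grid meets its conditions for large $N$, which gives uniform convergence.

Under the H\"older condition, put $\delta_N=(\Lambda/N)^{\bar\alpha/(2\bar\alpha+1)}$. Divide each coordinate $j\in\mathcal S$ into equal dyadic intervals with length in $(\delta_N^{1/\alpha_j}/2,\delta_N^{1/\alpha_j}]$, and leave the other coordinates undivided. The cells have volume at least $2^{-d}\delta_N^{1/\bar\alpha}=2^{-d}\Lambda/(N\delta_N^2)$, so for large $N$ the theorem applies with $\delta=C\delta_N$. Since $p$ is bounded, $\|\tilde p-p\|_\infty=O(\delta_N)$, and the number of leaves is $O(\delta_N^2N/\Lambda)$. \qed

\end{document}
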